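# Training dynamics determine the test loss of stochastic gradient descent in linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the test loss of a linear or linear random feature model, trained on Gaussian data by stochastic gradient descent, can be computed from its training residuals and the speed at which gradient descent fits random labels. The error bound has absolute constants. It holds for every covariance, model size, batch size and training time, and is governed by an effective sample size $\nu$ read off the Gram matrix. For each covariance and each training time, the rate $\nu^{-1/2}$ is optimal in the worst case over teachers, even among estimators that know the covariance.

## I. Introduction

Solvable models of neural scaling express the test loss in terms of data, model size and training time [1–3]. These formulas, including recent dimension-free ones [4], take the population covariance and the teacher as input. Someone who trains a model has only the training run. The run does say something about generalization, since structured labels are fitted faster than random ones [5, 6]. We ask when it determines the test loss, and how accurately.

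For ridge regression the classical answer is generalized cross-validation (GCV) [7], whose accuracy is known under various conditions on the spectrum and the ridge [8–10]. Ordinary GCV fails for early-stopped gradient descent [11]. Bellec and Tan [12] repaired it by combining the residuals of all past iterates, and this approach was extended to stochastic gradient descent (SGD) and other methods [13–15]. Those results allow nonlinear algorithms, which we do not treat. However, they concern the proportional regime, and their constants grow with the number of iterations. They do not reach a full epoch of small-batch SGD, or the long times over which power laws appear.

Atanasov, Bordelon, Zavatone-Veth, Paquette and Pehlevan [1, Appendix B] found by diagrammatics that, under gradient flow, the two-frequency train and test losses differ by a product of two $S$-transforms. Neither the spectrum nor the training time appears explicitly in this relation. We prove that neither needs to appear in its hypotheses, and we extend the relation to the realized loss of discrete SGD. To our knowledge, this is the first guarantee for such estimators that holds at all times, and the first with a matching lower bound at every covariance.

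The paper is organized as follows.

- Section II defines the estimator and states the upper and lower bounds.
- Section III writes the test loss and the estimator as the same contour integral of two different families of matrices.
- Section IV proves that the two families have nearly the same two-point function. It solves no self-consistent equation, which is why no condition on the covariance is needed.
- Section V treats gradient descent. There, two scalar training curves determine the test curve.
- Section VI treats SGD, without a diffusion approximation.
- Section VII proves the lower bound.

We borrow several ideas. The view of GCV as leave-one-out validation in a rotated basis is from [7]. The covariance argument in Section IV.D goes back to [16], and self-normalized risk identities appear in [17]. Estimating a trace with random labels is due to Girard [18].

## II. Setup

We observe $P\ge2$ independent pairs with
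$$
x_i\sim\mathcal N(0,\Sigma),\qquad y_i=\bar w^\top x_i+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2).
$$
The dimension, covariance, teacher and noise level are arbitrary, apart from excluding $\Sigma=0$ and $y=0$. The linear random feature model of [1] is included. For each fixed projection $F$, the pair $(F^\top x,y)$ has this form with covariance $F^\top\Sigma F$.

Let $X$ be the design matrix and $K=XX^\top/P$. Starting from $w_0=0$, SGD takes the steps
$$
u_s=y-Xw_s,\qquad b_s=\frac P{B_s}\sum_{i\in\mathcal B_s}u_{s,i}e_i,\qquad w_{s+1}=w_s+\frac{\eta_s}PX^\top b_s
\tag{II.1}
$$
for $0\le s<T$. Each batch $\mathcal B_s$ consists of $B_s$ indices drawn uniformly with replacement. The value $B_s=\infty$ means a full-batch step, $b_s=u_s$. The schedules $\eta_s>0$ and $B_s$ are deterministic. Put
$$
\eta=\max_s\eta_s,\qquad t=\sum_{s<T}\eta_s,\qquad \lambda=1/t.
$$
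Our only standing assumption is that the mean dynamics are stable:
$$
\mathbb P(\eta\|K\|>1)\le1/P.
\tag{II.2}
$$
By the Gaussian operator norm bound, this holds if $\eta\max(\|\Sigma\|,\operatorname{Tr}\Sigma/P)\le1/9$.

We want to estimate the realized test loss $R_T=\mathbb E_{x,y}(y-x^\top w_T)^2$. We write $\hat R_s=\mathbb E_{\mathcal B}|u_s|^2/P$ for the training loss averaged over batches, with the data fixed.

The constants $c,C$ and those in $\lesssim$ and $\asymp$ are absolute. Transposes do not conjugate, and $|\cdot|_\infty$ is the largest modulus of an entry. We often use a consequence of hypercontractivity and the Paley–Zygmund inequality: a polynomial $Y$ of degree at most two in Gaussian variables satisfies
$$
\mathbb P\big(|Y|\ge\tfrac12\|Y\|_{L^2}\big)\ge c.
\tag{II.3}
$$

### A. Degrees of Freedom

Let $G(z)=(z+K)^{-1}$. For $x>0$ define
$$
\nu(x)=\frac{(\operatorname{Tr}G(x))^2}{\operatorname{Tr}[G(x)^2]},\qquad V(x)=\frac P{\nu(x)}-1,\qquad \nu=\nu(\lambda)\in[1,P].
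$$
The ratio $\nu/P$ is the empirical version of the factor $1-\gamma$ in [1].

The function $P/\operatorname{Tr}G(x)$ is a harmonic mean of affine functions, so it is concave. It lies between $x$ and $x+\operatorname{Tr}K/P$, and its derivative is $1+V$. Therefore
$$
V\text{ is nonincreasing},\qquad 0\le V\le P,\qquad \int_0^\infty V(x)\,dx\le\frac{\operatorname{Tr}K}P.
\tag{II.4}
$$
In particular, $\nu\ge P/(1+t\operatorname{Tr}K/P)$. When $\eta_s\operatorname{Tr}K\le B_s$, the quantity $t\operatorname{Tr}K/P$ is at most the number of epochs. Then $\nu\to\infty$ during any $o(P)$ epochs, whatever the covariance.

### B. The $S$-transform and the Estimator

Let $\langle M\rangle$ denote either $\operatorname{Tr}M/P$ or $g^\top Mg/|g|^2$, where $g$ is one independent standard Gaussian vector of random labels. The empirical $S$-transform is
$$
S(z)=\frac1{z\langle G(z)\rangle}.
$$
Its time-domain form is obtained by a backward recursion. With $\Pi_{s,j}=\prod_{s<l<j}(I-\eta_lK)$, set
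$$
k_s=\langle K\Pi_{s,T}\rangle+\sum_{s<j<T}\eta_jk_j\langle K\Pi_{s,j}\rangle.
\tag{II.5}
$$
The estimator is
$$
\boxed{\ \tilde R_T=\frac{|\tilde u_T|^2}P,\qquad \tilde u_T=u_T+\sum_{s<T}\eta_sk_sb_s.\ }
\tag{II.6}
$$
For full batches and the exact trace, this is the estimator of [12] and the time-domain form of the relation in [1]. Corrections using batch residuals appear in [13], with weights computed from the Jacobian of the SGD run. Our weights do not depend on the batches.

For a constant step size, let $m_j=\langle(I-\eta K)^j\rangle$. This is the fraction of the random labels left unfitted after $j$ steps of gradient descent. Then $\eta k_s=U_{T-s}$, where $U$ solves the renewal equation
$$
U_0=1,\qquad U_r=\sum_{j=1}^r(m_{j-1}-m_j)U_{r-j}.
\tag{II.7}
$$

### C. Main Results

The error is measured on two scales, both functions of the training set. With $t_s=\sum_{s<j<T}\eta_j$ and $\tau_s=1+t_s/\eta$, they are
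$$
\hat L=\frac{P|G(\lambda)y|^2}{(\operatorname{Tr}G(\lambda))^2},\qquad
\mathcal N=(1+\eta\operatorname{Tr}K)\sum_{s<T}\frac{\eta_s^2}{\eta^2B_s}\,\frac{\hat R_s}{\tau_s}\min\Big(1,\frac P{\sqrt{\tau_s}}\Big).
$$
The first is the GCV estimate of the test loss of ridge regression at $\lambda=1/t$. The second vanishes for full batches. Comparing the sum with an integral gives $\mathcal N\lesssim\log P\cdot\max_s\hat R_s$ whenever $\eta_s\operatorname{Tr}K\le B_s$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\delta<1$ and $\Omega_\delta=\{\eta\|K\|\le1,\ \nu\ge C/\delta^2\}$. For either choice of $\langle\cdot\rangle$,*
$$
\boxed{\ |\tilde R_T-R_T|\le\frac C{\delta\sqrt\nu}\big(\hat L+\mathcal N\log^{3/2}P\big)\ }
$$
*on $\Omega_\delta$, outside an event of probability at most $\delta$.*

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Fix any covariance and schedule with $\mathbb P(\nu\ge C)\ge9/10$. There is a prior on $(\bar w,\sigma_\epsilon)$ under which every estimator $\check R$, given the data, the batches and $\Sigma$, satisfies*
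$$
\mathbb P\big(|\check R-R_T|\ge c\hat L/\sqrt\nu\big)\ge c.
$$

For regular spectra away from the interpolation threshold, $\nu$ stays of order $P$ forever. Write $\lambda_j(\cdot)$ for eigenvalues in decreasing order.

**Corollary 3.** *Fix $c_0\in(0,1)$ and $C_0$. Suppose that*
$$
\operatorname{rank}\Sigma\le(1-c_0)P\qquad\text{or}\qquad 0<\lambda_{\lfloor P/2\rfloor+1}(\Sigma)\le C_0\lambda_{\lceil(1+c_0)P\rceil}(\Sigma).
$$
*Let $\eta$ and $B$ be constant, with $\mathbb P(\eta\max_i|x_i|^2>B/2)\le1/P$. Let $\hat\ell=\min_w\{|y-Xw|^2/P+\lambda|w|^2\}$. There is $C'=C'(c_0,C_0)$ such that, for every $T$ and every $\delta\ge C'/\sqrt P$, with probability at least $1-\delta-C'/P$,*
$$
|\tilde R_T-R_T|\le\frac{C'}{\delta\sqrt P}\big(\hat L+\hat\ell\log^{5/2}P\big),\qquad \hat L+\hat\ell\le C'\,\frac{|y|^2}P.
$$

This covers every power law $\lambda_j\asymp j^{-\alpha}$, provided the number of features differs from $P$ by a fixed fraction. For $\alpha>1$, Gaussian random features inherit such a spectrum with high probability [19]. With a fixed fraction of label noise, the corollary gives relative error $P^{-1/2}$, up to logarithms, at every training time. Without noise, the bound shrinks with the losses of ridge regression.

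## III. Dynamics of SGD

Append a zero coordinate to the features. We can then write $x_i=\Sigma^{1/2}\zeta_i$ and $y_i=\theta^\top\zeta_i$, where $\zeta_i\in\mathbb R^d$ is standard Gaussian and $\theta=(\Sigma^{1/2}\bar w,\sigma_\epsilon)$. Let $Z$ have rows $\zeta_i^\top$. The test loss is
$$
R_T=|r_T|^2,\qquad r_T=\theta-\Sigma^{1/2}w_T.
$$
In this section we work on the event $\eta\|K\|\le1$.

### A. A Contour in Frequency Space

Let $\mathcal C$ be the positively oriented boundary of
$$
\{|z|<\lambda\}\ \cup\ \{|z|<3/(2\eta),\ |\arg z|>5\pi/6\}.
$$
It consists of two arcs and two segments. It surrounds $[-1/\eta,0]$ and passes through $\lambda$. Define $q_s(z)=\prod_{s<j<T}(1+\eta_jz)$ and $q=q_{-1}$. Then
$$
|q_s(z)|\lesssim e^{-t_s|z|/10}\qquad(z\in\mathcal C).
\tag{III.1}
$$
Indeed, $|q_s|\le e$ on the inner arc. Elsewhere, $|1+\eta_jz|^2\le1-(\sqrt3-\frac32)\eta_j|z|$.

For $z\in\mathcal C$, the numbers $z+\kappa$ with $0\le\kappa\le1/\eta$ lie in a cone of opening at most $5\pi/6$. For such $\kappa$, and every positive measure $\varpi$ on that interval,
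$$
|z+\kappa|\asymp|z|+\kappa,\qquad \Big|\int\frac{d\varpi(\kappa)}{z+\kappa}\Big|\asymp\int\frac{d\varpi(\kappa)}{|z|+\kappa}.
\tag{III.2}
$$

### B. Forcing and Noise Terms

Put $J(z)=G(z)/\langle G(z)\rangle$, and define
$$
H=\frac1P\Sigma Z^\top G,\qquad h=\theta-Hy,\qquad \hat H=I-J,\qquad \hat h=Jy.
$$
The matrix $H$ maps labels to the ridge predictor, and $h$ is its test residual. Their hatted counterparts use only the training set. The sampling noise enters through
$$
\xi_s=b_s-u_s,\qquad \Xi(z)=\sum_{s<T}\eta_sq_s(z)\xi_s.
$$

**Lemma 4.** *For every sequence of batches,*
$$
r_T=\oint_{\mathcal C}\Big(\frac qz\,h-H\Xi\Big)\frac{dz}{2\pi\mathrm i},\qquad
\tilde u_T=\oint_{\mathcal C}\Big(\frac qz\,\hat h-\hat H\Xi\Big)\frac{dz}{2\pi\mathrm i}.
\tag{III.3}
$$

*Proof.* All integrands below are rational, with poles in $[-\|K\|,0]$. Solving (II.1) gives
$$
w_T=\frac1PX^\top\sum_s\eta_sq_s(-K)(y+\xi_s).
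$$
Apply Cauchy's formula to $q_s(-K)$. The first identity then follows from $\sum_s\eta_sq_s=(q-1)/z$, $q(0)=1$ and $\oint H\,dz/z=0$.

Next, $S-1=S\langle KG\rangle$, and telescoping gives
$$
q_s(z)G(z)=\Pi_{s,T}G(z)+\sum_{s<j<T}\eta_jq_j(z)\Pi_{s,j}.
$$
Expansion at infinity gives $\oint SG\,dz/(2\pi\mathrm i)=I$. Thus the numbers $\oint q_sS\,dz/(2\pi\mathrm i)$ satisfy (II.5), and so equal $k_s$.

Finally, let $\beta(z)=\sum_s\eta_sq_s(z)b_s$. Since $u_{s+1}=u_s-\eta_sKb_s$,
$$
u_T-qy=\sum_s(q_su_{s+1}-q_{s-1}u_s)=-(z+K)\beta+z\Xi.
$$
Hence $S\beta=J(qy/z+\Xi-u_T/z)$. Integrate, using $\oint J\,dz/(2\pi\mathrm iz)=I$ and $\oint\Xi\,dz=0$, to obtain the second identity. ∎

## IV. Two-Point Cross-Validation

By Lemma 4, it suffices to compare inner products formed from $(h,H)$ with those formed from $(\hat h,\hat H)/\sqrt P$. In this section $\langle\cdot\rangle$ is the normalized trace. Objects built with random labels carry a superscript $g$.

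Let $\Gamma=\|H(\lambda)\|_F^2$. If $\eta\|K\|\le1$ and $z\in\mathcal C$, then (III.2) and (II.4) give
$$
\|J\|_F^2\lesssim\frac{P^2}\nu,\qquad \|\hat H\|_F^2\lesssim PV(|z|),\qquad |\hat h|^2\lesssim P(t|z|)^2\hat L,\qquad \|H\|_F^2\lesssim\Gamma.
\tag{IV.1}
$$
For the second bound, write the variance of the eigenvalues of $G$ as a sum over pairs and apply (III.2) to each difference. For the third, use $\operatorname{Tr}G(|z|)\ge\operatorname{Tr}G(\lambda)/(t|z|)$.

A *family* is a pair $(A,\hat A)$ together with a deterministic, finite, nonzero measure $\mu$ on $\mathcal C$. Write $\|A\|^2=\int\|A(z)\|_F^2\,d\mu$. The rows $A_k$ and $\hat A_i$ belong to the same space of vector-valued $L^2(\mu)$ functions. We use two kinds of family, each with a scale $\rho$.

- A *signal family* is $(h,\hat h)$ with $\int(t|z|)^2d\mu\le1$. Its scale is $\rho=\|A\|+\hat L^{1/2}$.
- A *noise family* is $(H,\hat H)$ with any such $\mu$. Its scale is $\rho=\|A\|$.

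In both cases let $\hat\rho=\|\hat A\|/\sqrt P$ and $\bar\rho=\max(\rho,\hat\rho)$. For a signal family, $\hat\rho^2\lesssim\hat L$. Let $\Omega=\{\eta\|K\|\le1,\ \nu\ge\nu_0\}$, where $\nu_0$ is a large absolute constant.

**Theorem 5.** *Take two families, the second marked with primes. Let $\Phi$ be a real-bilinear map from their row spaces to a Hilbert space, with $\|\Phi(a,a')\|\le\|a\|\|a'\|$. Then*
$$
\boxed{\ \mathbb E\Bigg[\mathbf 1_\Omega\,\frac{\sqrt\nu}{\bar\rho\bar\rho'}\,\Big\|\sum_{k=1}^d\Phi(A_k,A_k')-\frac1P\sum_{i=1}^P\Phi(\hat A_i,\hat A_i')\Big\|\Bigg]\le C.\ }
\tag{IV.2}
$$
*The same bound holds, with the same scales, for $\hat A^g$ and $\hat A'^g$.*

For signal families and point masses, this is a quantitative form of the relation $\mathcal F(\omega,\omega')\simeq SS'\hat{\mathcal F}(\omega,\omega')$ in [1].

We record one consequence. Take $\Phi$ to be the real inner product. By Markov's inequality, $|\|A\|^2-\hat\rho^2|\le\bar\rho^2/20$ on $\Omega_\delta$, outside an event of probability $\delta/4$. There,
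$$
\bar\rho^2\lesssim\hat L\quad\text{for a signal family},\qquad \tfrac12\hat\rho^2\le\|A\|^2\le2\hat\rho^2\quad\text{for a noise family}.
\tag{IV.3}
$$
With the unit mass at $\lambda$, this argument shows that $\hat L$ is within a factor of two of the ridge test loss $|h(\lambda)|^2$. It also shows that $V(\lambda)$ is within a factor of two of $\Gamma$.

The rest of the section proves Theorem 5.

### A. Averaging over Rotations

Realize $Z$ as $OZ_0$, where $O$ is Haar orthogonal and independent of the Gaussian matrix $Z_0$. Let $\mathbb E_0$ denote expectation given $Z_0$. The event $\Omega$, the numbers $\nu,\Gamma,\hat L$, and all the scales depend only on $Z_0$. Under $\mathbb E_0$, the coordinate vector $e_i$ acts as the uniform unit vector $o=O^\top e_i$.

A standard Gaussian vector is $\gamma=|\gamma|o$, with independent factors. Gaussian moment bounds therefore give, for $r\ge2$,
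$$
\big\||Mo|\big\|_{L^r}\lesssim\sqrt{\frac rP}\,\|M\|_F,\qquad
\Big\|o^\top Mo-\frac{\operatorname{Tr}M}P\Big\|_{L^r}\lesssim\frac rP\|M\|_F.
\tag{IV.4}
$$
We also need negative moments. Let $r>0$, and let weights $p_j\in[0,1/(4r)]$ sum to one. The arithmetic–geometric mean inequality and Jensen's inequality give
$$
\mathbb E\Big(\sum_jp_j\gamma_j^2\Big)^{-r}\le\prod_j\mathbb E|\gamma_j|^{-2rp_j}\le\big(\mathbb E|\gamma_1|^{-1/2}\big)^{4r}.
\tag{IV.5}
$$
The eigenvalues of $G(|z|)/\operatorname{Tr}G(|z|)$ are at most $\nu^{-1/2}$. Also, $|J_{ii}(z)|\gtrsim J_{ii}(|z|)$ by (III.2), and $\operatorname{Tr}\hat H=0$. Thus on $\Omega$, for each $z\in\mathcal C$, the following bounds hold in $L^{12}(\mathbb E_0)$:
$$
\begin{gathered}
|He_i|\lesssim\frac{\|H\|_F}{\sqrt P},\qquad |\hat h_i|\lesssim\frac{|\hat h|}{\sqrt P},\qquad |Je_i|\lesssim\sqrt{\frac P\nu},\\
|\hat H_{ii}|\lesssim\frac{\|\hat H\|_F}P\lesssim\frac1{\sqrt\nu},\qquad |J_{ii}|^{-1}\lesssim1.
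\end{gathered}
\tag{IV.6}
$$
Below, $Y\prec a$ means that $\mathbb E_0|Y|^4\lesssim a^4$ on $\Omega$.

### B. Deleting One Sample

Delete sample $i$, keep the normalization $1/P$, and pad the resolvent with a zero row and column. The Schur complement formula gives
$$
G^{(i)}=G-\frac{Ge_ie_i^\top G}{G_{ii}}.
$$
Define $H^{(i)},h^{(i)},\nu^{(i)},\hat L^{(i)},\Gamma^{(i)},\rho^{(i)}$ using $G^{(i)}$ in place of $G$. They are independent of $\zeta_i$. From $ZH=I-zG$ we obtain
$$
\begin{aligned}
h^{(i)}-h&=He_i\,\frac{\hat h_i}{J_{ii}},&\qquad \zeta_i^\top h^{(i)}&=\frac{\hat h_i}{J_{ii}}=\hat h_i+\hat h_i\frac{\hat H_{ii}}{J_{ii}},\\
H^{(i)}-H&=-He_i\,\frac{e_i^\top J}{J_{ii}},& \zeta_i^\top H^{(i)}&=e_i^\top-\frac{e_i^\top J}{J_{ii}}=e_i^\top\hat H-e_i^\top J\,\frac{\hat H_{ii}}{J_{ii}}.
\end{aligned}
\tag{IV.7}
$$
Apply Hölder's inequality with (IV.6), and then Minkowski's inequality in $z$. This yields
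$$
\|\zeta_i^\top A^{(i)}-\hat A_i\|\prec\frac{\hat\rho}{\sqrt\nu},\qquad
\|A^{(i)}-A\|\prec\begin{cases}\rho\sqrt{\Gamma/P}&\text{for a signal family},\\ \rho/\sqrt\nu&\text{for a noise family}.\end{cases}
\tag{IV.8}
$$
At $z=\lambda$, deletion changes $G$ in Frobenius norm, $\operatorname{Tr}G$, and $Gy$ by the relative amounts
$$
\frac{|Je_i|^2}{J_{ii}\|J\|_F},\qquad \frac{|Je_i|^2}{PJ_{ii}},\qquad \frac{|Je_i||\hat h_i|}{J_{ii}|\hat h|}.
$$
Since $\|J(\lambda)\|_F=P/\sqrt\nu$, each is $\prec\nu^{-1/2}$. Consequently,
$$
\min\Big(1,\Big|\sqrt{\nu^{(i)}/\nu}-1\Big|+\Big|\sqrt{\hat L^{(i)}/\hat L}-1\Big|\Big)\prec\nu^{-1/2}.
\tag{IV.9}
$$

### C. Stability in Terms of $\nu$

Two problems remain. The bounds above hold only on $\Omega$, and one of them contains the unobserved quantity $\Gamma$. The next lemma resolves both.

**Lemma 6.** *We have $\mathbb E\big(\sqrt{\nu^{(i)}}-\sqrt\nu\big)^2\lesssim1$ and $\mathbb E[\mathbf 1_\Omega\,\nu\min(1,\Gamma/P)]\lesssim1$.*

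*Proof.* We first show that, on or off $\Omega$,
$$
\mathbb E_0(\nu^{(i)})^2\lesssim\nu^2.
\tag{IV.10}
$$
Let $a_1\ge\dots\ge a_P$ be the eigenvalues of $G=G(\lambda)$, and put $a_*=\sum_{j\ge2}a_j$. Interlacing gives
$$
\sqrt{\nu^{(i)}}\le1+\frac{a_*}{\|G^{(i)}\|_F},\qquad \|G^{(i)}\|_F^2\ge\sum_{j\ge2}a_j^2.
$$
This proves (IV.10) if $a_1^2\le\|G\|_F^2/2$ or if $a_2\ge a_*/16$.

Otherwise, work in the eigenbasis of $G$ and represent the deleted direction by $\gamma$. The first diagonal entry of $G^{(i)}$ is $a_1Y/(a_1\gamma_1^2+Y)$, where $Y=\sum_{j\ge2}a_j\gamma_j^2$. Hence
$$
\frac{a_*}{\|G^{(i)}\|_F}\le\frac{a_*}{a_1}+\gamma_1^2\frac{a_*}Y\le\sqrt{2\nu}+\gamma_1^2\frac{a_*}Y.
$$
Now (IV.5) with $r=4$ proves (IV.10).

By (II.2) and $\nu\le P$, it follows that
$$
\mathbb E[\mathbf 1_{\Omega^c}(\nu+\nu^{(i)})]\lesssim1.
\tag{IV.11}
$$
On $\Omega$, use $|x-1|\le(1+x)\min(1,|x-1|)$ with $x=\sqrt{\nu^{(i)}/\nu}$. Cauchy–Schwarz, (IV.9) and (IV.10) then give the first claim.

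For the second claim, take $\nu_0$ large. By (IV.8) and (IV.9), on $\Omega$ we have $\nu^{(i)}\ge\nu/2$ and $\Gamma^{(i)}\ge\Gamma/2$ with conditional probability at least $1/2$. Given the other samples, (II.3) shows that $|\zeta_i^\top H^{(i)}(\lambda)|^2\ge\Gamma^{(i)}/2$ with probability at least $c$. Therefore
$$
\mathbb E\Big[\mathbf 1_\Omega\,\nu\min\Big(1,\frac\Gamma P\Big)\Big]
\lesssim\mathbb E\Big[\nu^{(i)}\min\Big(1,\frac{\Gamma^{(i)}}P\Big)\Big]
\lesssim\mathbb E\Big[\nu^{(i)}\min\Big(1,\frac{|\zeta_i^\top H^{(i)}(\lambda)|^2}P\Big)\Big].
$$
By (IV.7), $|\zeta_i^\top H^{(i)}|\le|Je_i|/|J_{ii}|\prec\sqrt{P/\nu}$. The last expectation is thus bounded on $\Omega$ by (IV.10), and off $\Omega$ by (IV.11). ∎

Define $\Delta_i=1$ off $\Omega$. On $\Omega$, set
$$
\Delta_i=\min\Big(1,\frac{\|A^{(i)}-A\|+|\rho^{(i)}-\rho|}\rho\Big).
$$
Lemma 6, together with (IV.8), (IV.9) and (IV.11), gives
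$$
\mathbb E[\nu\Delta_i^2]\lesssim1.
\tag{IV.12}
$$

### D. Averaging over Samples

Let $f=A/\rho$ if $\eta\|K\|\le1$, and $f=0$ otherwise. Define $f^{(i)}$ in the same way from the sample with $i$ deleted. Both have norm at most one, and $\|f-f^{(i)}\|\le2\Delta_i$.

Form the $d\times d$ array of Hilbert space elements
$$
W_{kl}=\sqrt\nu\,\Phi(f_k,f_l'),
$$
and let $W^{(i)}$ be its deleted version. Both $\|W-W^{(i)}\|_F$ and $\|\operatorname{Tr}W-\operatorname{Tr}W^{(i)}\|$ are at most
$$
\big|\sqrt\nu-\sqrt{\nu^{(i)}}\big|+2\sqrt\nu\,(\Delta_i+\Delta_i').
$$
This has bounded second moment by Lemma 6 and (IV.12).

Let $\mathbb E_j$ integrate out $\zeta_j$, and set $Y_i=\zeta_i^\top W^{(i)}\zeta_i-\operatorname{Tr}W^{(i)}$. Then $\mathbb E_iY_i=0$ and $\mathbb E\|Y_i\|^2\le2\mathbb E\|W^{(i)}\|_F^2\le2P$. For $i\ne j$, the centering gives
$$
\mathbb E(Y_i,Y_j)=\mathbb E(Y_i-\mathbb E_jY_i,\ Y_j-\mathbb E_iY_j),
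$$
where $(\cdot,\cdot)$ is the inner product. Since $W^{(j)}$ does not depend on $\zeta_j$,
$$
\mathbb E\|Y_i-\mathbb E_jY_i\|^2\le2\mathbb E\|W^{(i)}-\mathbb E_jW^{(i)}\|_F^2\le2\mathbb E\|W^{(i)}-W^{(j)}\|_F^2\lesssim1.
$$
Thus $\mathbb E\|P^{-1}\sum_iY_i\|^2\lesssim1$, and so
$$
\mathbb E\Big\|\operatorname{Tr}W-\frac1P\sum_i\sqrt{\nu^{(i)}}\,\Phi\big(\zeta_i^\top f^{(i)},\zeta_i^\top f'^{(i)}\big)\Big\|\lesssim1.
\tag{IV.13}
$$

The vectors $\zeta_i^\top f^{(i)}$ are conditionally Gaussian with second moment at most one. Lemma 6 therefore lets us replace $\nu^{(i)}$ by $\nu$ in (IV.13). Multiply inside the expectation by $\mathbf 1_\Omega\,\rho\rho'/(\bar\rho\bar\rho')\le1$. To reach (IV.2), it remains to replace
$$
v=\frac\rho{\bar\rho}\,\zeta_i^\top f^{(i)}\qquad\text{by}\qquad \hat v=\frac{\hat A_i}{\bar\rho},
$$
and likewise for the primed family.

Let $m=1+\|\zeta_i^\top f^{(i)}\|+\|\zeta_i^\top f'^{(i)}\|+\|\hat v\|+\|\hat v'\|$. By Gaussianity and (IV.4), $\mathbb E[\mathbf 1_\Omega m^6]\lesssim1$. We have
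$$
v-\hat v=\frac{\zeta_i^\top A^{(i)}-\hat A_i}{\bar\rho}+\frac{\rho-\rho^{(i)}}{\bar\rho}\,\zeta_i^\top f^{(i)}.
$$
Since $\|v-\hat v\|\le m\min(1,\|v-\hat v\|)$, this implies
$$
\|v-\hat v\|\le m^2\Big(\frac{\|\zeta_i^\top A^{(i)}-\hat A_i\|}{\bar\rho}+\Delta_i\Big).
$$
Also, $\|\Phi(v,v')-\Phi(\hat v,\hat v')\|\le m(\|v-\hat v\|+\|v'-\hat v'\|)$. Cauchy–Schwarz with (IV.8) and (IV.12) now gives
$$
\mathbb E\big[\mathbf 1_\Omega\sqrt\nu\,\|\Phi(v,v')-\Phi(\hat v,\hat v')\|\big]\lesssim1.
$$
This proves (IV.2).

Finally, consider random labels and put $o=g/|g|$. Then
$$
J^g-J=J\,\frac{o^\top\hat Ho}{o^\top Jo}.
$$
Given $Z$, these two quadratic forms obey the bounds for $\hat H_{ii}$ and $J_{ii}$ in (IV.6). For either family, this gives $\mathbb E_g\|\hat A^g-\hat A\|^2\lesssim\|\hat A\|^2/\nu$ on $\Omega$. By bilinearity, substituting $\hat A^g,\hat A'^g$ changes (IV.2) by at most a constant. Theorem 5 is proved. ∎

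## V. Application I: Gradient Descent

### A. The Forcing Term

Give the signal family the measure $d\mu_1=c\,e^{-t|z|/20}|dz|/|z|$, with $c$ small enough that $\int(t|z|)^2d\mu_1\le1$. Call its scale $\bar\rho_1$. By (III.1), the functional
$$
\Lambda a=\oint_{\mathcal C}\frac{q(z)}z\,a(z)\,\frac{dz}{2\pi\mathrm i}
$$
has norm $\lesssim1$ on $L^2(\mu_1)$. Theorem 5 with $\Phi(a,a')=\Lambda a\,\Lambda a'$ gives
$$
\mathbb E\big[\mathbf 1_\Omega\sqrt\nu\,|\mathcal E_0|/\bar\rho_1^2\big]\lesssim1,\qquad \mathcal E_0=|\Lambda h|^2-|\Lambda\hat h|^2/P.
\tag{V.1}
$$
For full batches, $\mathcal E_0=R_T-\tilde R_T$. Markov's inequality and (IV.3) prove Theorem 1 in that case.

We may instead take $\Phi(a,a')(z,z')=a(z)a'(z')$. The functionals $\Lambda$ of all iterates with elapsed time in $[t/2,t]$ have uniformly bounded norms. The full-batch bound therefore holds for all these iterates simultaneously.

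### B. Two Training Curves

For a constant step size, let $c_j=y^\top(I-\eta K)^jy/P$. Then $c_{2s}$ is the training loss at step $s$, and $c_{2s+1}=c_{2s}-\eta|X^\top u_s/P|^2$. So $c_j$ is obtained by logging the loss and the gradient norm. The same logs from a run on random labels give $m_j$, and hence $U_r$ through (II.7). The estimator becomes
$$
\boxed{\ \tilde R_T=\sum_{r,r'=0}^TU_rU_{r'}\,c_{2T-r-r'}.\ }
$$
The training curves on true and random labels thus determine the test curve, to the accuracy of Theorem 1. No access to the features or the weights is needed.

### C. Resolving the Generalization Error

With noisy labels, the generalization error $E_g=R_T-\sigma_\epsilon^2$ may be much smaller than $P^{-1/2}$. The estimator still tracks it, up to an offset that does not depend on $T$.

Let $L_0=\mathbb E_\epsilon\hat L-\sigma_\epsilon^2$. By the remarks after (IV.3), this is comparable to the generalization error of ridge regression at $\lambda$, averaged over label noise.

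**Theorem 7.** *For full batches and the exact trace,*
$$
\Big|\tilde R_T-\frac{|\epsilon|^2}P-E_g\Big|\le\frac C\delta\Big(\frac{L_0}{\sqrt\nu}+\sigma_\epsilon\sqrt{\frac{L_0}P}\Big)
$$
*on $\Omega_\delta$, outside an event of probability at most $\delta$.*

*Proof.* Let $h^0,\hat h^0,\hat L^0$ refer to the noiseless labels, so that $L_0=\hat L^0+\sigma_\epsilon^2V(\lambda)$. By Lemma 4,
$$
E_g=|\Lambda h^0-(\Lambda H)\epsilon|^2,\qquad \tilde u_T=\epsilon+v,\qquad v=\Lambda\hat h^0-(\Lambda\hat H)\epsilon.
$$
Thus $E_g-|v|^2/P=D_0+D_1\epsilon+\epsilon^\top D_2\epsilon$, with coefficients independent of $\epsilon$. Its conditional mean modulus is at most a constant times
$$
|D_0|+\sigma_\epsilon|D_1|+\sigma_\epsilon^2\big(\|D_2\|_F+|\operatorname{Tr}D_2|\big).
$$
Each coefficient is a difference of the form in Theorem 5, with the measure $\mu_1$ on both families. For the noise family, $\hat\rho^2\lesssim V(\lambda)$. Markov's inequality and (IV.3) give the term $L_0/\sqrt\nu$.

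Since $\operatorname{Tr}\Lambda\hat H=0$, the remaining term $2\epsilon^\top v/P$ has conditional mean zero. By (IV.1), its conditional variance is $\lesssim\sigma_\epsilon^2L_0/P$. ∎

## VI. Application II: Stochastic Gradient Descent

The batch residuals in (II.6) are essential. Consider $K=\kappa I$, the infinite-dimensional isotropic limit, in which training only memorizes. Then $k_s=\kappa$ and $\tilde u_T=y$ exactly. Using $u_s$ in place of $b_s$, as the gradient flow formula suggests, would give $y-\kappa\sum_s\eta_s\xi_s$. For $B=1$ and $a=\eta\kappa P\le1$, this inflates the mean estimate at late times by the factor $1+(1-1/P)a/(2-a)$.

The difficulty in the proof is that the noise $\xi_s$ depends on the data and on earlier batches. We use a bound that sees only the entries of a matrix.

### A. Quadratic Forms in the Sampling Noise

Put $Q(z)=\sum_s\eta_s^2|q_s(z)|^2\hat R_s/B_s$.

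**Lemma 8.** *For any vector $v$ and matrix $M$ that do not depend on the batches,*
$$
\mathbb E_{\mathcal B}|v^\top\Xi(z)|\le P|v|_\infty\sqrt{Q(z)},\qquad
\mathbb E_{\mathcal B}|\Xi(z)^\top M\,\Xi(z')|\lesssim P^2\sqrt{\log P}\;|M|_\infty\sqrt{Q(z)Q(z')}.
$$

*Proof.* Reveal the sampled indices one at a time. A draw of index $i$ at step $s$ adds to $\Xi(z)$ the martingale increment
$$
D=\frac{P\eta_sq_s(z)}{B_s}\Big(u_{s,i}e_i-\frac{u_s}P\Big).
$$
Let $a=P\eta_s^2|q_s(z)|^2|u_s|^2/B_s^2$, which is known before the draw. Conditionally on the past,
$$
\mathbb E|v^\top D|^2\le a|v|_\infty^2,\qquad \mathbb E|D|_1^2\le4a.
$$
Number the draws by $k$. Then $\mathbb E_{\mathcal B}\sum_ka_k=P^2Q(z)$, which proves the first bound.

Use primes for $z'$, and let $\Xi_k$ denote partial sums. Then
$$
\Xi^\top M\Xi'=\sum_kD_k^\top MD_k'+\sum_kD_k^\top M\Xi_{k-1}'+\sum_k\Xi_{k-1}^\top MD_k'.
$$
The first sum has mean modulus at most $4P^2|M|_\infty\sqrt{QQ'}$.

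For the other sums we use two standard inequalities for martingales started at zero. The mean modulus of a scalar martingale is at most a constant times the mean square root of its predictable variation [20]. For a martingale $Y_k$ in $\mathbb C^P$, the smoothness of $\ell^r$ at $r=2+\log P$ gives [21]
$$
\mathbb E\max_k|Y_k|_\infty^2\lesssim\log P\sum_k\mathbb E|Y_k-Y_{k-1}|_\infty^2.
$$
The mean modulus of the second sum is therefore at most a constant times
$$
\mathbb E_{\mathcal B}\Big[\max_k|M\Xi_k'|_\infty\Big(\sum_ka_k\Big)^{1/2}\Big]\lesssim P^2\sqrt{\log P}\;|M|_\infty\sqrt{QQ'}.
$$
The third sum is treated in the same way. ∎

### B. Proof of Theorem 1

Let $\omega(z)=\min(1,P\sqrt{\eta|z|})$. Give the noise family the measure $d\mu_2=|dz|/\omega(z)$, and call its scales $\hat\rho_2,\bar\rho_2$. Put $\mathcal Q=\oint\omega Q\,|dz|$.

By (IV.1) and (II.4),
$$
P\hat\rho_2^2\lesssim\int_0^\infty\frac{PV(x)}{\omega(x)}\,dx\le\operatorname{Tr}K+\frac2\eta.
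$$
The arcs of $\mathcal C$ are covered by this integral because $V/\omega$ is nonincreasing. By (III.1) and $\eta|z|\le3/2$,
$$
\oint\omega|q_s|^2\,|dz|\lesssim\frac1{\eta\tau_s}\min\Big(1,\frac P{\sqrt{\tau_s}}\Big).
$$
Together these give
$$
P\hat\rho_2^2\,\mathcal Q\lesssim\mathcal N.
\tag{VI.1}
$$

Define the error kernels
$$
\mathcal E_1(z)=(\Lambda h)^\top H(z)-\frac1P(\Lambda\hat h)^\top\hat H(z),\qquad
\mathcal E_2(z,z')=H(z)^\top H(z')-\frac1P\hat H(z)^\top\hat H(z'),
$$
using whichever version of $\langle\cdot\rangle$ defines the estimator. Expanding (III.3) gives
$$
R_T-\tilde R_T=\mathcal E_0-2\oint\mathcal E_1\Xi\,\frac{dz}{2\pi\mathrm i}+\oint\!\!\oint\Xi(z)^\top\mathcal E_2\,\Xi(z')\,\frac{dz\,dz'}{(2\pi\mathrm i)^2}.
$$
Call the last two terms $I_1$ and $I_2$. They vanish if $\mathcal Q=0$. Otherwise, we average in three stages.

*Over batches.* Lemma 8 and Cauchy–Schwarz give
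$$
\frac{\mathbb E_{\mathcal B}|I_1|}{\sqrt{\mathcal Q}}\lesssim P\,\big\||\mathcal E_1|_\infty\big\|_{L^2(\mu_2)},\qquad
\frac{\mathbb E_{\mathcal B}|I_2|}{\mathcal Q}\lesssim P^2\sqrt{\log P}\,\big\||\mathcal E_2|_\infty\big\|_{L^2(\mu_2\otimes\mu_2)}.
$$
The right sides no longer involve SGD.

*Over rotations.* Replacing $(Z,g)$ by $(OZ,Og)$ sends $\mathcal E_1$ to $\mathcal E_1O^\top$ and $\mathcal E_2$ to $O\mathcal E_2O^\top$. It fixes $\Omega$, $\nu$ and the scales. Apply (IV.4) with $r\asymp\log P$. For an off-diagonal entry, first condition on one of the two rows of $O$. We obtain
$$
\mathbb E_O|\mathcal E_1|_\infty^2\lesssim\frac{\log P}P|\mathcal E_1|^2,\qquad
\mathbb E_O|\mathcal E_2|_\infty^2\lesssim\frac{\log^2P}{P^2}\big(\|\mathcal E_2\|_F^2+|\operatorname{Tr}\mathcal E_2|^2\big).
$$

*Over the data.* Apply Theorem 5 with three bilinear maps: $(\Lambda a)a'$, the outer product of $a(z)$ and $a'(z')$, and the trace of that outer product. They control $\mathcal E_1$, $\mathcal E_2$ and $\operatorname{Tr}\mathcal E_2$ in the required $L^2$ norms. Hence
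$$
\mathbb E\,\frac{\mathbf 1_\Omega\sqrt\nu\,|I_1|}{\bar\rho_1\sqrt{P\bar\rho_2^2\mathcal Q\log P}}\lesssim1,\qquad
\mathbb E\,\frac{\mathbf 1_\Omega\sqrt\nu\,|I_2|}{P\bar\rho_2^2\mathcal Q\log^{3/2}P}\lesssim1.
$$

Combine these bounds with (V.1) and Markov's inequality. On $\Omega$, outside an event of probability $\delta/2$,
$$
|R_T-\tilde R_T|\lesssim\frac{\bar\rho_1^2+P\bar\rho_2^2\mathcal Q\log^{3/2}P}{\delta\sqrt\nu}.
$$
Now apply (IV.3) to both families, and then (VI.1). ∎

## VII. Optimality

We prove Theorem 2 with the prior
$$
\sigma_\epsilon^{-2}\sim\chi_P^2/P,\qquad \bar w\mid\sigma_\epsilon\sim\mathcal N\big(0,\ t\sigma_\epsilon^2I/P\big).
$$
All resolvents in this section are evaluated at $\lambda$, and $S$ uses the exact trace. Set
$$
M=\Sigma^{1/2}(X^\top X/P+\lambda)^{-1}\Sigma^{1/2},\qquad
\mathcal M=\frac{\|M\|_F}P+\frac{1+\operatorname{Tr}M/P}{\sqrt P}.
$$

### A. Posterior Uncertainty

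By conjugacy, given the data and the batches,
$$
R_T=\sigma_\epsilon^2+|a+\sigma_\epsilon v|^2,\qquad v\sim\mathcal N(0,M/P),\qquad \sigma_\epsilon^2\sim\frac{P+\lambda y^\top Gy}{\chi^2_{2P}}.
$$
Here $a$ is known, and $v$ and $\sigma_\epsilon$ are independent. The posterior density of $\sigma_\epsilon^2$ is $\lesssim\sqrt P$, and $\sigma_\epsilon^2\ge1/4$ with probability at least $1/2$. The estimate $\check R$ is now a constant.

First condition on $\sigma_\epsilon$. The variance of $R_T$ is at least $2\sigma_\epsilon^4\|M\|_F^2/P^2$. By (II.3), $|R_T-\check R|\gtrsim\|M\|_F/P$ with probability at least $c$.

Next condition on $v$ instead. By (II.3) and symmetry, with probability at least $c$ we have $a^\top v\ge0$ and $|v|^2\ge\operatorname{Tr}M/(2P)$. For such $v$, the derivative of $R_T$ in $\sigma_\epsilon^2$ is at least $1+|v|^2$. The density bound then gives $|R_T-\check R|\gtrsim(1+\operatorname{Tr}M/P)/\sqrt P$ with conditional probability at least $1/2$.

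Using the larger of the two scales, we conclude that for every data set,
$$
\mathbb P\big(|R_T-\check R|\ge c\mathcal M\ \big|\ \text{data, batches}\big)\ge c.
\tag{VII.1}
$$

### B. Comparison with the Upper Bound

It remains to show that $\mathcal M\gtrsim\hat L/\sqrt\nu$ with probability at least $1/2$. Fix $i$, and let $M^{(i)}$ be $M$ with sample $i$ deleted. Put
$$
S_i=1+\zeta_i^\top M^{(i)}\zeta_i/P=S/J_{ii}.
$$
The Sherman–Morrison formula gives
$$
M^{(i)}\zeta_i=PS_i\,He_i,\qquad M^{(i)}-M=PS_i\,(He_i)(He_i)^\top.
\tag{VII.2}
$$
Take the constant $C$ of the theorem large. With probability at least $0.88$, we have $\nu\ge C$ and, by (II.2) and (IV.3), $V(\lambda)/2\le\Gamma\le2V(\lambda)$. Each of the following six inequalities fails with probability at most $0.01$:
$$
\begin{gathered}
|M^{(i)}\zeta_i|\le10\|M^{(i)}\|_F,\qquad S_i\le100\big(1+\operatorname{Tr}M^{(i)}/P\big),\qquad J_{ii}\le100,\\
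|He_i|^2\le100\,\Gamma/P,\qquad \hat L\lesssim S,\qquad |He_i|^2\gtrsim\Gamma/P.
\end{gathered}
$$
The first five follow from Markov's inequality, using $\mathbb E[\hat L\mid X,\sigma_\epsilon]=\sigma_\epsilon^2S$. The last follows from (IV.5) with $r=1/4$.

On the intersection of these events, $|He_i|^2\le200/\nu\le1/400$. Substitute (VII.2) into the first two inequalities and absorb the rank-one terms. This gives
$$
S_i|He_i|\lesssim\|M\|_F/P,\qquad S_i\lesssim1+\operatorname{Tr}M/P.
$$
Therefore
$$
\mathcal M\gtrsim S_i\Big(|He_i|+\frac1{\sqrt P}\Big)\gtrsim S\sqrt{\frac{1+V(\lambda)}P}\gtrsim\frac{\hat L}{\sqrt\nu}.
$$
Together with (VII.1), this proves Theorem 2. ∎

For full batches, Theorems 1 and 2 match up to constants. For the constant-step SGD of Appendix A, $\mathcal N\lesssim\hat\ell\log P$. Under the prior above, $\hat\ell/\sigma_\epsilon^2\sim\chi_P^2/P$, and $\hat L\gtrsim\sigma_\epsilon^2$ with probability $0.99$ by (IV.5). The two bounds then match up to a factor $\log^{5/2}P$.

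## VIII. Conclusion

In Gaussian linear models, the $S$-transform can be measured by fitting random labels, and applying it to the training residuals gives the test loss. The same transform serves every batch size. The error rate depends on the covariance and the training time only through $\nu$, and access to the population covariance does not improve it.

The results have limits. They require Gaussian data, squared loss and sampling with replacement. For SGD they hold at each fixed time, and we have not proved a bound simultaneous over all times. The error is measured against ridge and training losses, so it is not a relative error when $R_T$ is far smaller than these. Extending the all-time bound to non-Gaussian features, or to the nonlinear algorithms of [12–15], remains open.

## References

1. A. Atanasov, B. Bordelon, J. A. Zavatone-Veth, C. Paquette and C. Pehlevan, Two-point deterministic equivalence for stochastic gradient dynamics in linear models, arXiv:2502.05074.
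2. B. Bordelon, A. Atanasov and C. Pehlevan, A dynamical model of neural scaling laws, ICML (2024).
3. E. Paquette, C. Paquette, L. Xiao and J. Pennington, 4+3 phases of compute-optimal neural scaling laws, NeurIPS (2024).
4. C. Cheng, Dimension-free spectral laws and the risk of spectral filters, arXiv:2611.21254.
5. C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals, Understanding deep learning requires rethinking generalization, ICLR (2017).
6. S. Arora, S. Du, W. Hu, Z. Li and R. Wang, Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks, ICML (2019).
7. G. H. Golub, M. Heath and G. Wahba, Generalized cross-validation as a method for choosing a good ridge parameter, Technometrics 21 (1979).
8. A. Jacot, B. Şimşek, F. Spadaro, C. Hongler and F. Gabriel, Kernel alignment risk estimator: risk prediction from training data, arXiv:2006.09796.
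9. P. Patil, Y. Wei, A. Rinaldo and R. J. Tibshirani, Uniform consistency of cross-validation estimators for high-dimensional ridge regression, AISTATS (2021).
10. T. Misiakiewicz and B. Saeed, A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator, arXiv:2403.08938.
11. P. Patil, Y. Wu and R. J. Tibshirani, Failures and successes of cross-validation for early-stopped gradient descent, AISTATS (2024).
12. P. C. Bellec and K. Tan, Uncertainty quantification for iterative algorithms in linear models with application to early stopping, arXiv:2404.17856.
13. K. Tan and P. C. Bellec, Estimating generalization performance along the trajectory of proximal SGD in robust regression, NeurIPS (2024).
14. Q. Han and X. Xu, Gradient descent inference in empirical risk minimization, arXiv:2412.09498.
15. K. Tan and P. C. Bellec, Generalization error estimation for primal–dual algorithms in non-smooth regression, arXiv:2608.13870.
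16. L. Devroye and T. Wagner, Distribution-free inequalities for the deleted and holdout error estimates, IEEE Trans. Inf. Theory 25 (1979).
17. P. C. Bellec, Out-of-sample error estimation for M-estimators with convex penalty, Inf. Inference 12 (2023).
18. D. A. Girard, A fast "Monte-Carlo cross-validation" procedure for large least squares problems with noisy data, Numer. Math. 56 (1989).
19. L. Lin, J. Wu, S. M. Kakade, P. L. Bartlett and J. D. Lee, Scaling laws in linear regression: compute, parameters, and data, NeurIPS (2024).
20. D. L. Burkholder and R. F. Gundy, Extrapolation and interpolation of quasi-linear operators on martingales, Acta Math. 124 (1970).
21. I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994).
22. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

## Appendix A: The Training Loss of Stable SGD

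Let $\eta$ and $B$ be constant, with $\eta\|K\|\le1$ and $\eta\max_i|x_i|^2\le B/2$. We show that $\mathcal N\lesssim\hat\ell\log P$.

We first need a maximal inequality. For $f_r=(I-\eta K)^rf_0$ and any $n\ge0$,
$$
\sum_i\max_{r\le n}(r+1)f_{r,i}^2\lesssim\sum_{r\le n}|f_r|^2.
\tag{A.1}
$$
Indeed, summing increments bounds the left side by
$$
\sum_{r\le n}|f_r|^2+2\sum_{r<n}(r+1)|f_{r+1}-f_r||f_r|.
$$
Now apply Cauchy–Schwarz, and use on each eigenvalue the inequality
$$
\sum_{r<n}(r+1)^2x^2(1-x)^{2r}\lesssim\min(n+1,1/x)\asymp\sum_{r\le n}(1-x)^{2r}\qquad(0\le x\le1).
$$

Let $v_{s,i}=\mathbb E_{\mathcal B}u_{s,i}^2$, and let $v^0$ be its full-batch version. The conditional covariance of $\xi_s$ is at most $(P/B)\operatorname{diag}(u_{s,i}^2)$. Hence, entrywise,
$$
v_s\le v_s^0+\sum_{j<s}A_{s-1-j}v_j,\qquad (A_r)_{il}=\frac PB\big(\eta K(I-\eta K)^r\big)_{il}^2.
$$
For every column $l$, we have $\sum_{r,i}(A_r)_{il}\le\eta|x_l|^2/B\le1/2$. By (A.1), also $\sum_i\max_r(r+1)(A_r)_{il}\lesssim1$.

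Define $\|v\|_+=\sum_i\sum_{s\le n}v_{s,i}$ and $\|v\|_*=\sum_i\max_{s\le n}(s+1)v_{s,i}$. Summing the recursion gives $\|v\|_+\le2\|v^0\|_+$. Splitting $s+1=(s-j)+(j+1)$ in the convolution gives
$$
\|v\|_*\le\|v^0\|_*+C\|v\|_++\tfrac12\|v\|_*.
$$
By (A.1), $\|v\|_*\lesssim\|v^0\|_+$. Take $n=T-1$ and use $\hat\ell=\lambda y^\top G(\lambda)y/P$. Then $\|v^0\|_+\le2PT\hat\ell$, so $\hat R_s\lesssim T\hat\ell/(s+1)$ for all $s<T$. Since $(1+\eta\operatorname{Tr}K)/B\le3/2$,
$$
\mathcal N\lesssim\hat\ell\sum_{r=1}^T\frac T{r(T-r+1)}\min\Big(1,\frac P{\sqrt r}\Big)\lesssim\hat\ell\log P.
$$

## Appendix B: Proof of Corollary 3

Here constants may depend on $c_0$ and $C_0$. We show that, with probability at least $1-Ce^{-cP}$,
$$
\operatorname{Tr}G(x)\gtrsim P\|G(x)\|\qquad\text{for all }x>0.
\tag{B.1}
$$
This implies $\nu\gtrsim P$ and $\hat L\lesssim|y|^2/P$. Since $\hat\ell\le|y|^2/P$, the corollary then follows from Theorem 1 and Appendix A.

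If $\operatorname{rank}\Sigma\le(1-c_0)P$, then $K$ has at least $c_0P$ zero eigenvalues, and (B.1) is immediate.

Otherwise, let $k=\lfloor P/2\rfloor$, $a=\lambda_{k+1}(\Sigma)$ and $b=\sum_{j>k}\lambda_j(\Sigma)/P$. Let $K'$ be the contribution to $K$ from the eigendirections of $\Sigma$ beyond the first $k$. By the matrix deviation inequality [22], with probability at least $1-2e^{-P}$, the square root of every eigenvalue of $K'$ is within $C\sqrt a$ of $\sqrt b$. Since $K-K'$ is positive semidefinite of rank at most $k$,
$$
\lambda_{k+1}(K)\lesssim a+b,\qquad \lambda_P(K)\ge(\sqrt b-C\sqrt a)_+^2.
$$
A standard Gaussian matrix of size $P\times\lceil(1+c_0)P\rceil$ has smallest singular value $\gt c\sqrt P$ with probability at least $1-e^{-cP}$ [22]. Retaining the first $\lceil(1+c_0)P\rceil$ eigendirections therefore gives $\lambda_P(K)\gtrsim a$.

Thus $\lambda_{k+1}(K)\lesssim\lambda_P(K)$. At least $P/2$ eigenvalues of $G(x)$ are then comparable to its largest, for every $x>0$. This proves (B.1). ∎
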